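\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\newcommand{\psh}{p_{\mathrm{Sh}}}
\newcommand{\pva}{p_{\mathrm{VA}}}

\begin{document}

\title{The exact criterion for the variable-assignment Lopsided Lov\'{a}sz Local Lemma is undecidable on typed classes of formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shearer's criterion is the optimal form of the Lopsided Lov\'{a}sz Local Lemma (LLLL) for general probability spaces. Harris showed that it is no longer optimal for $k$-SAT with bounded literal occurrence, where one also knows how the bad-events decompose into variables. This raises the question of what should replace it.

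We study classes of CNF formulas described by a finite list of variable types, clause types and occurrence bounds. For every such class, the threshold of Shearer's criterion is an algebraic number which can be computed from the description. In contrast, it is undecidable whether all formulas in the class are satisfiable, or equivalently whether the Moser--Tardos algorithm terminates with probability one on all of them. For each $k\geq3$, this holds for classes of $k$-CNF formulas as soon as the bound on literal occurrences allows any unsatisfiable formula at all. It is also undecidable whether Shearer's threshold is tight for a given class. Thus every computable sufficient criterion misses some class on which the algorithm converges. The number of types is part of the input in these results.
\end{abstract}

\section{Introduction}

The Lov\'{a}sz Local Lemma (LLL) \cite{lll} gives conditions under which a finite family $\mathcal B$ of ``bad'' events can be avoided simultaneously. Its lopsided form (LLLL) \cite{erdos-spencer} is stated in terms of a \emph{lopsidependency graph} $G$ on $\mathcal B$. The requirement on $G$ is that avoiding any set of non-neighbors of an event $B$ does not make $B$ more likely.

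\begin{theorem}[Symmetric LLLL]
\label{sym}
If $G$ has maximum degree at most $d$, each bad-event has probability at most $p$, and $ep(d+1)\leq1$, then with positive probability no bad-event occurs.
\end{theorem}

Shearer found the best possible statement of this kind. We need it only for a uniform probability bound $p$. For a vertex set $S$, define the \emph{stable set polynomial}
$$
Q(S)=\sum_{\substack{T\subseteq S\\ T\text{ stable in }G}}(-p)^{|T|}.
$$
We say that $G,p$ satisfy \emph{Shearer's criterion} if $Q(S)>0$ for every $S$; see \cite{scott-sokal} for the equivalent formulations.

\begin{theorem}[\cite{shearer,scott-sokal}]
\label{shearer}
\begin{enumerate}
\item If $G,p$ satisfy Shearer's criterion, then any events of probability at most $p$ with lopsidependency graph $G$ are avoided with positive probability. Otherwise, some such family of events covers its probability space.
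\item Let $d\geq2$ and $p_d=(d-1)^{d-1}/d^d$. For $p<p_d$, the criterion holds for every graph of maximum degree at most $d$. For $p>p_d$, it fails for all sufficiently deep complete $(d-1)$-ary trees.
\end{enumerate}
\end{theorem}

The second part has the form in which the LLL is normally used. A finite amount of local information describes an infinite class of instances, and a finite calculation gives the threshold for the whole class.

\subsection{The variable-assignment setting}

We consider independent boolean variables, each taking both values with positive probability. The bad-events are the events that the clauses of a CNF formula $\Phi$ are false. Two clauses \emph{disagree} on a variable if they contain it with opposite signs. Joining the pairs of clauses that disagree somewhere gives the \emph{canonical lopsidependency graph} of $\Phi$.

The probability space in Theorem~\ref{shearer}(1) need not have this form, so Shearer's criterion may be too demanding here. Such gaps in variable-based models were first observed by Kolipaka and Szegedy \cite{ks}. He, Li, Liu, Wang and Xia \cite{he} gave a necessary and sufficient condition for a single finite event-variable graph, with arbitrary events and without lopsidependency.

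\subsection{Criteria for the Moser--Tardos algorithm}

The Moser--Tardos (MT) algorithm \cite{mt} starts from a random assignment and repeatedly resamples the variables of a false clause. It converges under Shearer's criterion \cite{ks}, and somewhat beyond it for non-chordal dependency graphs \cite{hls}. Harris \cite{harris1} gave an \emph{orderability} criterion, which records the variable on which each disagreement takes place. He then proved \cite{harris2} that this criterion is stronger than Shearer's on a natural class: the $k$-CNF formulas in which each literal occurs at most $L$ times.

One would like a counterpart of Shearer's theorem for this setting, which takes the local structure of a class of formulas and decides whether the bad-events can always be avoided. In this paper we show that none exists for classes described by finitely many types of variables and clauses. Shearer's threshold can be computed exactly for such a class (Theorem~\ref{thm-sh}). However, satisfiability throughout the class is undecidable (Theorem~\ref{thm-main}), and so is the question whether Shearer's threshold can be improved (Theorem~\ref{thm-tight}).

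As in \cite{harris2}, \emph{convergence} means termination with probability one. This is equivalent to satisfiability. Indeed, fix a satisfying assignment. Each resampling moves strictly closer to it with probability bounded away from zero, so a sufficiently long run of such steps eventually occurs.

We also mention some related ideas. Encoding a computation in a locally checked grid is standard; see Naor and Stockmeyer \cite{ns} for general locally checkable constraints. Our use of occurrence bounds to make two verifiers read the same data resembles undecidability proofs for Datalog under functional dependencies \cite{ah}. The difficulty here is that occurrence bounds cannot require a formula to contain a grid, or indeed any cycle. We must therefore satisfy every incorrectly wired formula, and we use the LLL itself to do so.

\section{Satisfiability with typed literal occurrences}

Kratochv\'{i}l, Savick\'{y} and Tuza \cite{kst} introduced the largest number $f(k)$ of occurrences per variable that guarantees satisfiability of a $k$-CNF formula. For $k\geq3$, they showed that one more occurrence makes satisfiability NP-complete. Following \cite{harris2}, let $f'(k)$ be the corresponding number of occurrences per literal. The results of \cite{gst} give
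$$
f'(k)=\bigl(1+O(k^{-1/2})\bigr)\frac{2^k}{ek}.
$$
Hall's theorem gives $f'(k)\geq1$ for $k\geq2$, and it is known that $f'(3)=1$ \cite{bks,zps}.

Asymmetric forms of the LLL allow several kinds of events and variables, each with its own bounds. We formalize this as follows.

\begin{Definition}
A \emph{profile} $\Pi$ has finitely many \emph{variable types}. Each variable type has its own finite set of \emph{ports}, and each port is positive or negative. The profile also has finitely many \emph{clause types}, which are nonempty tuples of ports.

A \emph{$\Pi$-formula} is a finite CNF formula with a type assigned to every variable and clause, subject to two rules.
\begin{enumerate}
\item A clause of type $(\pi_1,\dots,\pi_k)$ has $k$ distinct variables. Its $i$th variable has the type that owns $\pi_i$ and appears with the sign of $\pi_i$. We say that this occurrence \emph{uses} the port $\pi_i$.
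\item Each port of each variable is used at most once.
\end{enumerate}
The profile is \emph{safe} if every $\Pi$-formula is satisfiable.
\end{Definition}

Ports may be left unused, so the class of $\Pi$-formulas is closed under deleting clauses. A \emph{$(k,L)$-profile} is one whose clause types all have width $k$ and whose variable types have at most $L$ ports of each sign. The class studied in \cite{harris2} is given by the profile $\Pi_{k,L}$ with one variable type, $L$ ports of each sign, and all $k$-tuples as clause types.

We attach two thresholds to a profile.

\begin{Definition}
The number $\psh(\Pi)$ is the supremum of the $p\in[0,1]$ for which the canonical lopsidependency graph of every $\Pi$-formula satisfies Shearer's criterion.

The number $\pva(\Pi)$ is the supremum of the $p\in[0,1]$ with the following property: a $\Pi$-formula is satisfiable whenever some product distribution of full support makes each of its clauses false with probability at most $p$.
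\end{Definition}

Thus $\pva$ is the true threshold of the variable-assignment LLLL for the class, and $\psh\leq\pva$ by Theorem~\ref{shearer}.

\subsection{Statement of results}

The first theorem uses standard methods and serves as the point of comparison.

\begin{theorem}
\label{thm-sh}
For every profile $\Pi$, the number $\psh(\Pi)$ is algebraic and can be computed exactly from $\Pi$.
\end{theorem}

If $L\leq f'(k)$, then every $(k,L)$-profile is safe. Our main result concerns all the remaining values of $L$.

\begin{theorem}
\label{thm-main}
Fix $k\geq3$ and $L>f'(k)$. It is undecidable whether a given $(k,L)$-profile is safe. In particular, this holds for $k=3$ and $L=2$.
\end{theorem}

With fair coins and $L=f'(k)+1$, the formulas in question satisfy $ep(d+1)\leq1+O(k^{-1/2})$. So undecidability begins within a factor $1+o(1)$ of the symmetric LLLL.

\begin{corollary}
Fix $k\geq3$ and $L>f'(k)$. Any algorithm that accepts only safe $(k,L)$-profiles fails to accept some safe $(k,L)$-profile, even if it is allowed to run forever on inputs it does not accept.
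\end{corollary}
\begin{proof}
Otherwise we could decide safety by running this algorithm in parallel with a search for an unsatisfiable $\Pi$-formula.
\end{proof}

The separation proved in \cite{harris2} for Shearer's criterion therefore recurs for every computable criterion. Nor can we recognize the classes on which Shearer's criterion is already optimal.

\begin{theorem}
\label{thm-tight}
Fix an integer $d\geq301$. From a Turing machine $M$ one can compute a profile $\Pi$ such that
$$
\psh(\Pi)=\frac{(d-1)^{d-1}}{d^d},\qquad
\pva(\Pi)=\begin{cases}\psh(\Pi)&\text{if $M$ halts on the empty input,}\\ 1&\text{otherwise.}\end{cases}
$$
Hence it is undecidable whether $\pva(\Pi)=\psh(\Pi)$. Since $d$ is arbitrary, no algorithm approximates $\pva$ within a constant factor on all profiles.
\end{theorem}

The number of types in these constructions grows with the machine. Our results do not settle the computability of $f$, asked about in \cite{hs}, or of $f'$.

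\section{Constructing the profile $\Pi$}
\label{sec-construct}

A \emph{row system} consists of a finite alphabet $\Gamma$ and nonempty regular languages $I,F\subseteq\Gamma^*$ and $D\subseteq(\Gamma\times\Gamma)^*$. We view $D$ as a relation between words of equal length. A \emph{run} is a sequence of words $u_0,\dots,u_{h-1}$, with $h\geq1$, such that
$$
u_0\in I,\qquad (u_{t-1},u_t)\in D\quad(1\leq t<h),\qquad u_{h-1}\in F.
$$
A Turing machine gives a row system in the usual way. The words are configurations padded with blanks, $I$ and $F$ consist of the initial and halting configurations, and $D$ describes one step. There is a run if and only if the machine halts on the empty input.

Fix a row system. We will build a profile $\Pi$ which is safe if and only if there is no run. In the intended formula, each word $u_r$ is stored along a path, and this path is read twice. The first reading compares it with $u_{r-1}$, and the second with $u_{r+1}$.

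We first describe the readings. Let $\#$ be a new letter marking the end of a word. A \emph{symbol} is a pair $(a,i)$, with a \emph{letter} $a\in\Gamma\cup\{\#\}$ and an \emph{index} $i\in\{1,2\}$. Define
\begin{align*}
W_I&=\{(a_1,1)\cdots(a_n,1)(\#,1): a_1\cdots a_n\in I\},\\
W_D&=\{(a_1,2)(b_1,1)\cdots(a_n,2)(b_n,1)(\#,2)(\#,1): (a_1\cdots a_n,b_1\cdots b_n)\in D\},\\
W_F&=\{(a_1,2)\cdots(a_n,2)(\#,2): a_1\cdots a_n\in F\}.
\end{align*}
Each of these languages is regular and prefix-free. A \emph{state} is a set $\{w':ww'\in W\}$, where $W$ is one of the three languages and $w$ is a proper prefix of a word in $W$. There are finitely many states. The first symbols of the words in a state all have the same index, which we call the index of the state.

\medskip
\noindent\textbf{Variable types.} Every type carries a \emph{parity} in $\mathbb Z/2\mathbb Z$, together with the data in the table.

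\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Kind & Further data & Positive ports & Negative ports\\
\hline
spine & initial or ordinary & parent & main, declare\\
reader & a state & parent & main, declare\\
edge & a letter & $1$, $2$ & link\\
start cell & & $1$ & out\\
inner cell & & $1$, $2$ & in, out\\
\hline
\end{tabular}
\end{center}

The initial spine type has parity $0$ only. Spine and reader variables are called \emph{nodes}. The index of a reader is the index of its state.

\medskip
\noindent\textbf{Clause types.} There are four kinds. Every positive occurrence of a node uses its parent port.
\begin{enumerate}
\item A \emph{root clause} is $z_1\vee\dots\vee z_{150}$, where the $z_i$ are initial spine nodes.

\item A \emph{link clause} is $\neg e\vee\neg c\vee\neg c'$. It uses the link port of an edge $e$, the out port of a cell $c$, and the in port of an inner cell $c'$, all of the same parity. We call $c$ the \emph{tail} and $c'$ the \emph{head} of $e$, and both are its \emph{endpoints}.

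\item A \emph{declaration} is $\neg z\vee c$, using the declare port of a node $z$. We say that $z$ \emph{declares} $c$. If $z$ is a spine node of parity $\tau$, then $c$ is a start cell of parity $\tau$. If $z$ is a reader of parity $\tau$ and index $i$, then $c$ is an inner cell of parity $\tau+1-i$, and its port $i$ is used.

\item A \emph{main clause} uses the main port of a node $z$. Let $\tau$ be the parity of $z$.
\begin{itemize}
\item If $z$ is a spine node, the clause is $\neg z\vee z'\vee z''$. Here $z'$ is a reader of parity $\tau$, with state $W_I$ if $z$ is initial and $W_D$ otherwise. The node $z''$ has parity $\tau+1$, and is either an ordinary spine node or a reader with state $W_F$.
\item If $z$ is a reader with state $U$ and index $i$, there is a clause type for each letter $a$ such that $U'=\{w:(a,i)w\in U\}$ is nonempty. The clause is $\neg z\vee e\vee z'$. Here $e$ is an edge with letter $a$ and parity $\tau+1-i$, and its port $i$ is used. The node $z'$ is a reader with state $U'$ and parity $\tau$; it is omitted if $U'$ contains only the empty word. We say that $z$ \emph{reads} $e$, and \emph{spells} $(a,i)$.
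\end{itemize}
The nodes occurring positively in the main clause of $z$ are the \emph{children} of $z$.
\end{enumerate}

This completes the definition of $\Pi$. In any $\Pi$-formula, the port rule has the following consequences.
\begin{itemize}
\item A cell is the tail of at most one edge and the head of at most one edge.
\item A cell is declared by at most two nodes.
\item An edge is read by at most one reader of each index.
\end{itemize}

\begin{proposition}
\label{complete}
If there is a run, then there is an unsatisfiable $\Pi$-formula with exactly one root clause.
\end{proposition}
\begin{proof}
Let $u_0,\dots,u_{h-1}$ be a run, and let $n$ be the common length of the words $u_r\#$. For each $r$, take a start cell $c_{r,0}$, inner cells $c_{r,1},\dots,c_{r,n}$, and edges $e_{r,1},\dots,e_{r,n}$, all of parity $r$. The edge $e_{r,j}$ has tail $c_{r,j-1}$ and head $c_{r,j}$, and carries the $j$th letter of $u_r\#$.

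Take a path of spine nodes $s_0,\dots,s_{h-1}$, where $s_r$ declares $c_{r,0}$. For $0\leq t\leq h$, attach a path of readers of parity $t$ to $s_{\min(t,h-1)}$. This path spells the word of $W_I$ encoding $u_0$ if $t=0$, the word of $W_D$ encoding $(u_{t-1},u_t)$ if $0<t<h$, and the word of $W_F$ encoding $u_{h-1}$ if $t=h$. Its $j$th reader of index $i$ reads $e_{t+1-i,j}$ and declares $c_{t+1-i,j}$. No port is used twice.

Suppose an assignment satisfies these clauses and makes $s_0$ true. Starting at $s_0$, move to a true child as long as there is one. We stop at a reader whose edge is true. Both endpoints of this edge are declared by nodes we have visited, so both are true. This violates the link clause.

Thus $s_0$ must be false. Take $150$ disjoint copies of the construction, and add the root clause on their initial nodes.
\end{proof}

\section{Satisfying the formulas of $\Pi$}

We now prove the converse. Fix a $\Pi$-formula $\Phi$. By adding declarations of new cells, we may assume that every node declares a cell; this can only make $\Phi$ harder to satisfy.

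A node occurs positively at most once. Hence the descendants of a node in a root clause form a finite tree, and different such trees are disjoint. We call these the \emph{trees} of $\Phi$. They may share edges and cells in arbitrary ways.

\begin{Definition}
A node $z$ of a tree is \emph{defective} if one of the following holds:
\begin{enumerate}
\item[(D1)] it has no main clause;
\item[(D2)] it reads an edge that has no link clause;
\item[(D3)] it reads an edge with an endpoint that is declared neither by $z$ nor by an ancestor of $z$.
\end{enumerate}
\end{Definition}

A defect is a place where the argument of Proposition~\ref{complete} breaks down. We will show that a tree agrees with the intended construction up to its first defect.

A tree $T$ consists of a path of spine nodes $s_0,s_1,\dots$ and some paths of readers, which we call \emph{arms}. Arm $t$ is the one that starts at the child $z'$ of $s_t$, or at the child $z''$ of $s_{t-1}$ if that child is a reader. Each arm spells a prefix of a word in its language $W_I$, $W_D$ or $W_F$. If its last node has a main clause, it spells a whole word.

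Let $z(r,j,i)$ denote the $j$th reader of index $i$ on arm $r+i-1$, if there is one. Every reader of $T$ has exactly one such name, and $s_r$ is one of its ancestors. Define
$$
\operatorname{rank}(s_r)=r,\qquad \operatorname{rank}(z(r,j,i))=(r+i-1)+j.
$$
Along a path from the root, ranks do not decrease and each rank occurs at most twice.

Let $c_{r,0}$ be the cell declared by $s_r$. For $j=1,2,\dots$, let $e_{r,j}$ be the edge with tail $c_{r,j-1}$, and let $c_{r,j}$ be its head, for as long as these exist.

\begin{proposition}
\label{rigid}
Suppose $T$ has no defective node of rank less than $\rho$, where $\rho\leq\infty$.
\begin{enumerate}
\item[(a)] If $z(r,j,i)$ exists and has rank less than $\rho$, then it reads $e_{r,j}$ and declares $c_{r,j}$.
\item[(b)] Suppose $s_r$ exists, $j\geq1$ and $r+j+1<\rho$. If $j=1$, or if one of $z(r,j,1),z(r,j,2)$ exists, then both exist.
\end{enumerate}
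\end{proposition}
\begin{proof}
We start with an observation. Suppose $s_r$ exists and $r+j+1<\rho$, but $z(r,j,i)$ does not exist. The node $s_r$ has a main clause, as does $s_{r+1}$ if it exists. So arms $r$ and $r+1$ both exist. The last node of arm $r+i-1$ has rank at most $r+j+1$, and is therefore not defective. This arm thus spells a whole word, which contains the symbol $(\#,i)$. Consequently,
\begin{equation}
\label{early}
\text{some $z(r,j',i)$ with $j'<j$ reads an edge with letter $\#$.}
\end{equation}
This is impossible when $j=1$, which proves (b) in that case.

We prove (a) by induction on the rank. Let $z=z(r,j,i)$ read $e$ and declare $c$. Since $z$ is not defective, $e$ has two endpoints. They have parity $r$ and are declared by $z$ or its ancestors. By induction, the possible endpoints are
$$
c_{r',0}\quad(r'\leq r-2,\ r'\equiv r\bmod 2),\qquad c_{r,0},\dots,c_{r,j-1},\qquad c.
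$$
For $r'\leq r-2$, the reader $z(r',1,i)$ exists by the case of (b) already proved, and it reads $e_{r',1}$ by induction. Also $z(r,j',i)$ reads $e_{r,j'}$ for each $j'<j$. Port $i$ of each of these edges is used by a reader other than $z$, so $e$ is none of them.

It follows that the head of $e$ is not among $c_{r,1},\dots,c_{r,j-1}$. It is not a start cell either, so it is $c$. Similarly, the tail of $e$ is not among the cells $c_{r',0}$ or $c_{r,0},\dots,c_{r,j-2}$. The tail differs from the head, so it is $c_{r,j-1}$. Therefore $e=e_{r,j}$ and $c=c_{r,j}$.

To finish (b), suppose that $z(r,j,3-i)$ exists but $z(r,j,i)$ does not. By (\ref{early}) and (a), some $e_{r,j'}$ with $j'<j$ has letter $\#$. By (a), this edge is also read by $z(r,j',3-i)$. But no word of our three languages has a symbol of index $3-i$ after $(\#,3-i)$. So $z(r,j,3-i)$ cannot exist, a contradiction.
\end{proof}

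\begin{proposition}
\label{closed}
If some tree has no defective node, then there is a run.
\end{proposition}
\begin{proof}
Let its spine be $s_0,\dots,s_{h-1}$. All nodes have main clauses. So arms $0,\dots,h$ exist, and they spell whole words of $W_I,W_D,\dots,W_D,W_F$ respectively. By Proposition~\ref{rigid}(a), the index-$1$ readers of arm $r$ and the index-$2$ readers of arm $r+1$ both read $e_{r,1},e_{r,2},\dots$, ending at the first letter $\#$. They therefore see the same word $u_r\#$, and $u_0,\dots,u_{h-1}$ is a run.
\end{proof}

To exploit a defect, we must make true every cell declared on the path leading to it. This path can be arbitrarily long. The next result shows that other trees can interfere only near its end.

\begin{proposition}
\label{exposed}
Let $P$ be the path from the root of $T$ to a defective node of minimum rank. At most six of the cells declared on $P$ are endpoints of edges read by other trees.
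\end{proposition}
\begin{proof}
Let $\rho$ be this minimum rank. At most six nodes of $P$ have rank greater than $\rho-3$. Consider any other node $y$ of $P$. By Proposition~\ref{rigid}(a), it declares a cell $c_{r,j}$ with $r+j\leq\rho-3$.

If $y=s_r$, then this cell is a start cell. By Proposition~\ref{rigid}, its only incident edge $e_{r,1}$ is read by both $z(r,1,1)$ and $z(r,1,2)$.

If $y=z(r,j,i)$, then $P$ continues along the same arm up to rank $\rho$, so it contains $z(r,j+1,i)$. Since $r+j+2<\rho$, Proposition~\ref{rigid} applies to both $j$ and $j+1$. It shows that each of the two incident edges $e_{r,j},e_{r,j+1}$ is read twice in $T$.

In both cases, no edge incident to the cell has a positive port available to another tree.
\end{proof}

\begin{proposition}
\label{sound}
If there is no run, then $\Phi$ is satisfiable.
\end{proposition}
\begin{proof}
By Proposition~\ref{closed}, every tree $T$ has a defective node. Choose one of minimum rank, call it $z_T$, and let $P_T$ be the path from the root to $z_T$. If $z_T$ satisfies (D3), choose an endpoint $c_T$ witnessing this. Note that $c_T$ is not declared on $P_T$.

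Say that two distinct trees $T,T'$ \emph{conflict} if $c_T$ is declared on $P_{T'}$, or $c_{T'}$ is declared on $P_T$. Given $T$, the first possibility holds for at most two trees $T'$. For the second, $c_{T'}$ must be one of the six cells in Proposition~\ref{exposed}. Each of these lies on at most two edges, and each edge has at most two readers. So $T$ conflicts with at most $2+6\cdot2\cdot2=26$ trees.

For each root clause, independently select one of its $150$ trees uniformly at random. For each conflicting pair from different root clauses, define the bad-event that both are selected. We may apply Theorem~\ref{sym} with $p=150^{-2}$ and $d+1=2\cdot150\cdot26$, because $52e<150$. Hence there is a selection with no conflicts.

Fix such a selection, and assign the variables as follows.
\begin{itemize}
\item A node is true exactly when it lies on $P_T$ for a selected tree $T$.
\item An edge is true exactly when it is read by $z_T$ for a selected tree $T$.
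\item A cell is false exactly when it equals $c_T$ for a selected tree $T$.
\end{itemize}

Every root clause contains a true node. The declaration and main clause of a false node are satisfied. The declaration of a true node is satisfied because there are no conflicts. The main clause of a true node, if it has one, contains either the next node of its path $P_T$ or the edge read by $z_T$. Finally, suppose the edge of a link clause is true. It is then read by $z_T$ for a selected $T$, and this node satisfies neither (D1) nor (D2). So it satisfies (D3), and the link clause contains the true literal $\neg c_T$.
\end{proof}

Thus $\Pi$ is safe if and only if there is no run. It remains to adjust the clause widths, using the padding idea of \cite{kst}.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Every variable type of $\Pi$ has at most two ports of each sign, and $L\geq2$. Only the root clause has width greater than three. Replace its type by the $150$ types
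$$
z_1\vee w_1,\qquad \neg w_{i-1}\vee z_i\vee w_i\quad(1<i<150),\qquad \neg w_{149}\vee z_{150},
$$
where each $w_i$ has a new variable type with one port of each sign. Call the resulting profile $\Pi'$.

In a $\Pi'$-formula, the $w$-variables join the new clauses into disjoint chains. A complete chain can be satisfied by a choice of its $w$-variables exactly when the corresponding root clause is true. A chain lacking the last clause is satisfied by making its $w$-variables true, and one lacking the first clause by making them false. So $\Pi'$ is safe if and only if $\Pi$ is.

Since $L>f'(k)$, there is a minimal unsatisfiable $k$-CNF formula $H$ with at most $L$ occurrences of each literal. Fix a clause $C$ of $H$ and a literal $\ell$ of $C$. Then $H-C$ is satisfiable, and all its satisfying assignments make $\ell$ false. Add to $\Pi'$ a variable type for each variable of $H$, a port for each occurrence in $H$, and a clause type for each clause of $H-C$. Pad each old clause type to width $k$ by repeating the port of the occurrence of $\ell$ in $C$. This gives a $(k,L)$-profile $\Pi''$.

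An unsatisfiable $\Pi'$-formula gives an unsatisfiable $\Pi''$-formula, by using a new copy of $H-C$ for each padding literal. Conversely, suppose $\Pi'$ is safe, and consider a $\Pi''$-formula. Its padded clauses can be satisfied using only variables of the old types. Its remaining clauses are satisfied by assigning each new variable according to its type, using a fixed satisfying assignment of $H-C$. So $\Pi''$ is safe.

We have computed, from a Turing machine, a $(k,L)$-profile that is safe exactly when the machine does not halt.
\end{proof}

Local lemma criteria usually remain valid when a bad-event depends on fewer variables, provided its probability bound is kept. Theorem~\ref{thm-main} is unchanged if we enlarge the classes in this way.

\begin{proposition}
Let $\Pi$ be a $(k,L)$-profile. Consider the formulas obtained from $\Pi$-formulas by deleting literals, and for which some product distribution makes each clause false with probability at most $2^{-k}$. All these formulas are satisfiable if and only if $\Pi$ is safe.
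\end{proposition}
\begin{proof}
Fair coins show that every $\Pi$-formula belongs to this class. Conversely, take a formula in the class, and give each biased variable its more likely value. If a clause is not yet satisfied, then each of its literals is false with probability at least $1/2$. Such a clause must have all $k$ literals, and all its variables must be unbiased. The remaining clauses therefore form a $\Pi$-formula on the unassigned variables.
\end{proof}

\section{Computing the Shearer criterion for a profile}

Now let $\Pi$ be any profile. The clauses containing a given variable span a complete bipartite subgraph of the canonical lopsidependency graph. We use a recursion over these subgraphs. It extends the calculation in \cite{harris2}, and the sufficiency proof follows the decomposition idea of Kolipaka, Szegedy and Xu \cite{ksx}.

Suppose each port $\pi$ is given a number $x_\pi\in[0,1)$. For a set $A$ of ports of one variable type and a sign $s$, define
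$$
P^s(A)=\prod_{\substack{\pi\in A\\ \pi\text{ has sign }s}}(1-x_\pi),\qquad Z(A)=P^+(A)+P^-(A)-1.
$$
Call $x$ \emph{admissible} if $Z(A)>0$ for every such $A$. For admissible $x$, and a further port $\pi\notin A$ of the same variable type with sign $s$, put
$$
R_\pi(A)=\frac{P^s(A)}{Z(A)}=\left(1-\frac{1-P^{-s}(A)}{P^s(A)}\right)^{-1}.
$$
This is nondecreasing in both $A$ and $x$, and
\begin{equation}
\label{zratio}
\frac{Z(A\cup\{\pi\})}{Z(A)}=1-x_\pi R_\pi(A).
\end{equation}
Write $R^*_\pi(x)$ for its value when $A$ consists of all the other ports of the type. We consider the finite system
\begin{equation}
\label{system}
x_{\pi_i}\geq p\prod_{j\neq i}R^*_{\pi_j}(x)\qquad\text{for every clause type $(\pi_1,\dots,\pi_k)$ and every $i$.}
\end{equation}

\begin{proposition}
\label{suff}
If (\ref{system}) has an admissible solution, then every $\Pi$-formula satisfies Shearer's criterion at $p$.
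\end{proposition}
\begin{proof}
For a set $S$ of clauses, let $A_v(S)$ be the set of ports of the variable $v$ used in $S$. We show by induction on $|S|$ that $Q(S)>0$, and that
\begin{equation}
\label{ind}
\frac{Q(S)}{Q(S-B)}\geq\frac{Z(A_v(S))}{Z(A_v(S-B))}
\end{equation}
for each $B\in S$ and each variable $v$ of $B$. The case $S=\emptyset$ is immediate.

Let $B$ have variables $v=v_1,\dots,v_k$, using ports $\pi_1,\dots,\pi_k$. Set $S_0=S-B$, and obtain $S_j$ from $S_{j-1}$ by removing the clauses that disagree with $B$ on $v_j$. Remove these one at a time, applying (\ref{ind}) at $v_j$. This gives
$$
\frac{Q(S_j)}{Q(S_{j-1})}\leq\frac{Z(A_{v_j}(S_j))}{Z(A_{v_j}(S_{j-1}))}=R_{\pi_j}(A_{v_j}(S_{j-1})).
$$
Since $Q(S)=Q(S_0)-pQ(S_k)$, we obtain
$$
\frac{Q(S)}{Q(S_0)}\geq1-pR_{\pi_1}(A_v(S_0))\prod_{j\geq2}R^*_{\pi_j}(x)\geq1-x_{\pi_1}R_{\pi_1}(A_v(S_0)).
$$
By (\ref{zratio}), this is (\ref{ind}). Admissibility then gives $Q(S)>0$.
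\end{proof}

\begin{proposition}
\label{nec}
If every $\Pi$-formula satisfies Shearer's criterion at $p'$, then (\ref{system}) has an admissible solution for each $0\leq p<p'$.
\end{proposition}
\begin{proof}
Evaluate all stable set polynomials at $p'$. A \emph{pendant formula} at $\pi$ is a $\Pi$-formula $\Psi$ with a distinguished variable that occurs in just one clause $B$, using the port $\pi$. Its \emph{value} is $1-Q(\Psi)/Q(\Psi-B)$, which lies in $[0,1)$.

Suppose each nonzero coordinate $x_\pi$ of a vector $x$ is the value of a pendant formula $(\Psi_\pi,B_\pi)$. Given a set $A$ of ports of one type, take disjoint copies of these formulas for $\pi\in A$, omitting the ports with $x_\pi=0$. Identify their distinguished variables. A stable set must now omit all the positive clauses $B_\pi$ or all the negative ones. By inclusion-exclusion, the resulting $\Pi$-formula has stable set polynomial
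$$
Z(A)\prod_\pi Q(\Psi_\pi-B_\pi).
$$
So $x$ is admissible. Next, take a new clause of type $(\pi_1,\dots,\pi_k)$. For each $j\neq i$, attach copies of the pendant formulas in the same way to all the other ports of its $j$th variable. The same calculation shows that we obtain a pendant formula at $\pi_i$ with value $p'\prod_{j\neq i}R^*_{\pi_j}(x)$.

Now set $x^{(0)}=0$ and
$$
x^{(n+1)}_\pi=\max\ p'\prod_{j\neq i}R^*_{\pi_j}(x^{(n)}),
$$
where the maximum is over clause types and positions with $\pi_i=\pi$, and is zero if there are none. By the previous paragraph, every $x^{(n)}$ is admissible. The sequence is nondecreasing and bounded, so it has a limit $x^\infty$.

Put $x=(p/p')x^\infty$. For large $n$ we have $x\leq x^{(n)}$. Hence $x$ is admissible, and
\[
x_{\pi_i}\geq\frac p{p'}x^{(n+1)}_{\pi_i}\geq p\prod_{j\neq i}R^*_{\pi_j}(x^{(n)})\geq p\prod_{j\neq i}R^*_{\pi_j}(x).\qedhere
\]
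\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sh}]
By Propositions~\ref{suff} and \ref{nec}, $\psh(\Pi)$ is the supremum of the $p\in[0,1]$ for which (\ref{system}) has an admissible solution. After clearing positive denominators, this is a finite system of polynomial inequalities with integer coefficients. The result follows from effective quantifier elimination over the reals \cite{tarski}.
\end{proof}

For the profile $\Pi_{k,L}$, the iteration above gives all ports the same value. So the exact Shearer threshold for the class considered in \cite{harris2} is
$$
\psh(\Pi_{k,L})=\sup_{0\leq x<1-2^{-1/L}}x\bigl(2-x-(1-x)^{1-L}\bigr)^{k-1}.
$$

We finally compare the two thresholds. The idea is to use Shearer's extremal trees, with the construction of Section~\ref{sec-construct} controlling whether the variables at their leaves can be forced.

\begin{proof}[Proof of Theorem~\ref{thm-tight}]
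Start with the profile of Section~\ref{sec-construct} for the machine $M$. Add a variable type with one port of each sign, and write $y,y_1,y_2,\dots$ for variables of this type. Change the root clause type to $y\vee z_1\vee\dots\vee z_{150}$, and add the two clause types
\begin{equation}
\label{wide}
y\vee\neg y_1\vee\dots\vee\neg y_{d-1},\qquad \neg y_1\vee\dots\vee\neg y_d.
\end{equation}
Call the resulting profile $\Pi$.

A root clause disagrees with at most $1+2\cdot150\leq d$ clauses. A clause in (\ref{wide}) disagrees with at most $d$, and any other clause with at most six. Moreover, clauses of the first type in (\ref{wide}) realize every complete $(d-1)$-ary tree as a canonical lopsidependency graph. Theorem~\ref{shearer}(2) gives $\psh(\Pi)=p_d$.

Suppose $M$ does not halt. By Proposition~\ref{sound}, the clauses other than (\ref{wide}) can be satisfied without using the $y$-variables. Each clause in (\ref{wide}) has $d$ variables, and each $y$-variable occurs at most twice. Hall's theorem assigns a distinct variable to each of these clauses, so they can be satisfied as well. Thus $\Pi$ is safe and $\pva(\Pi)=1$.

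Suppose $M$ halts, and let $p_d<p<1$. Define $x_0=0$ and, while $x_j<1$,
$$
x_{j+1}=\min\Bigl\{1,\frac{p}{(1-x_j)^{d-1}}\Bigr\}.
$$
This sequence is nondecreasing. If it never reached $1$, its limit would satisfy $x(1-x)^{d-1}=p$. But the maximum of $x(1-x)^{d-1}$ on $[0,1]$ is $p_d$. So $x_h=1$ for some $h$.

Let $\Phi_0$ be the formula of Proposition~\ref{complete}, with a new \emph{output} variable $y$ added to its root clause. Form $\Phi_{j+1}$ from $d-1$ disjoint copies of $\Phi_j$, with outputs $y_1,\dots,y_{d-1}$, by adding the first clause in (\ref{wide}) with a new output $y$. Each $\Phi_j$ forces its output to be true. Hence $d$ copies of $\Phi_h$, together with the second clause in (\ref{wide}) on their outputs, form an unsatisfiable $\Pi$-formula.

Make the output of each copy of $\Phi_j$ false with probability $x_j$, independently, and make all other variables false with probability one. Main clauses, link clauses and declarations each contain a negative literal, so they are false with probability zero. The same holds for the root clauses, since $x_0=0$, and for the final clause, since $x_h=1$. Every remaining clause is false with probability $x_{j+1}(1-x_j)^{d-1}\leq p$.

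An arbitrarily small perturbation gives this distribution full support, so $\pva(\Pi)\leq p$. Letting $p$ decrease to $p_d$ gives $\pva(\Pi)=\psh(\Pi)$.
\end{proof}

\end{document}
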